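\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\redqueen}{\textsc{RedQueen}\xspace}
\newcommand{\redking}{\textsc{RedKing}\xspace}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1. }}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Jor}{J^{\mathrm{or}}}
\newcommand{\Jgl}{J^{\mathrm{gl}}}
\newcommand{\Jloc}{J^{\mathrm{loc}}}
\newcommand{\JQ}{J^{\mathrm{RQ}}}
\newcommand{\JK}{J^{\mathrm{RK}}}

\title{Outrunning One's Own Echo: \\ The Limits of When-to-Post in a Reacting Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
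\noindent A user who wants to stay near the top of a follower's feed can run the \redqueen algorithm of Zarezade et al., which posts at a rate proportional to her rank. Its derivation assumes that the feed ignores her posts. In a Hawkes network, however, each post sets off reactions, and some of them land in the same feed and push her down. How much does \redqueen lose, and how much of the loss can any algorithm recover?

We answer both questions for one follower, a quadratic loss with constant significance, constant exogenous rates and a long horizon, when the exogenous cascades that reach the feed add a bounded mean number of stories to it. Let $b<1$ be the expected number of stories that one post triggers in the feed. Against an oracle that foresees every story except the reactions to posts not yet made, the worst-case cost ratio of \redqueen is $\Theta((1-b)^{-2/3})$, and that of the best online policy is $\Theta((1-b)^{-1/2})$. The second rate is attained by adding rare, long pauses to \redqueen, which requires knowing only $b$. It cannot be improved even by a policy that knows the model and watches the whole network. Watching the whole network does help on some instances, by a factor $\Omega((1-b)^{-1/3})$. At $b=1$ all three ratios are unbounded.
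\end{abstract}

\section{Introduction}
Zarezade, De, Upadhyay, Rabiee and Gomez-Rodriguez~\cite{steering} cast the when-to-post problem as the optimal control of a point process. A broadcaster chooses her posting intensity, and she pays for the square of that intensity and for the square of her rank in a follower's feed. Their solution, \redqueen, makes the intensity proportional to the rank and uses no parameter of the feed.

That solution is derived for a \emph{local} model, in which the competing stories arrive regardless of what the broadcaster does. The same paper also has a \emph{global} model, a Hawkes process in which the actions of every user excite the users who follow her. A remark at the end of its Section~2 leaves open the when-to-post problem for a broadcaster with a global view of this network. Two things change there. The broadcaster observes more, and her own posts come back to her as an \emph{echo} of competing stories.

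We show that the size of the echo decides how far \redqueen can be improved. We consider one follower, constant significance and constant exogenous rates. Let $b$ be the expected number of stories in the echo of a post, and let $m$ be the mean number of stories in an exogenous cascade that reaches the feed. Our benchmark is an oracle that foresees all stories except the echoes of posts not yet made. For fixed $m$ and a long horizon, the worst-case ratios between expected costs are as follows (Corollary~\ref{cor:main}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & $b=0$ & $0<b<1$ & $b=1$ \\ \hline\hline
\redqueen vs.\ oracle & $1$ & $\Theta((1-b)^{-2/3})$ & $\infty$ \\ \hline
Best local or best global policy vs.\ oracle & $1$ & $\Theta((1-b)^{-1/2})$ & $\infty$ \\ \hline
Best local policy vs.\ best global policy & $1$ & $\Omega((1-b)^{-1/3})$, $O((1-b)^{-1/2})$ & $\infty$ \\ \hline
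\end{tabular}
\end{center}
The upper bounds are linear in $m$. The lower bounds hold for every horizon, with $m=1$ and at most five users besides the broadcaster and her follower. The optimal exponent $1/2$ is reached by a small change to \redqueen, which we call \redking (Algorithm~\ref{alg:redking}).

To see where the loss comes from, note that answering every story with a post turns each exogenous story into $1/(1-b)$ stories on average. The only way to reduce this number is to overtake several stories with a single post, and that requires waiting. Our analysis of this trade-off has two main steps:
\begin{itemize}
\item[I.] Different policies face different feeds, so we cannot compare them on a common input. We show instead that a cheap policy, however well informed, can exist only if the feed is busy or a certain branching random walk has many close pairs of points. This walk does not depend on the policy. We then show that \redqueen and \redking run into such pairs on their own feeds.
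\item[II.] For the lower bounds we use the same fact in reverse. We build networks in which almost all close pairs have one known origin, and we compute what each kind of policy pays to catch them.
\end{itemize}

\subsection{Related Work}
Three lines of research are close to ours: the when-to-post problem, online batching, and the value of future information in queues.

The when-to-post problem was studied empirically by Spasojevic et al.~\cite{spasojevic} and through convex optimization by Karimi et al.~\cite{karimi}. The closest work is \redqueen~\cite{redqueen,steering}, from which we take the model, the loss, the idea of an oracle benchmark and the sampling of posts by superposition. Its guarantee concerns feeds that do not react to the broadcaster, and its comparison with the oracle is experimental. Upadhyay et al.~\cite{upadhyay} handle more general feedback by reinforcement learning, without approximation guarantees. We know of no earlier bounds on the ratios above when $b>0$.

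A post overtakes all pending stories, much as an acknowledgment serves all pending packets. For TCP acknowledgment, the optimal competitive ratio is $2$ for deterministic algorithms~\cite{dooly} and $e/(e-1)$ for randomized ones~\cite{seiden,karlin}. Recent work treats general delay costs~\cite{bhore} and the optimal dispatching of Hawkes arrivals~\cite{wang}. In these models a service does not generate new requests, which is the effect we study.

Spencer, Sudan and Xu~\cite{spencer} proved that, in admission control, the advantage of knowing the future is unbounded as the load becomes critical. Our results are similar in spirit. Here the critical load is produced by the controller's own actions, and the advantage is polynomial rather than logarithmic in the distance to criticality.

\section{Preliminaries}
We first recall the network model of~\cite{steering} in its branching form. We then state the control problem and rewrite its cost as a count of stories.

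\subsection{Actions, Cascades and Echoes}
There is a broadcaster, indexed by $0$, and a finite set $\mathcal V$ of other users. Let $N_i(t)$ count the actions of user $i$. The broadcaster chooses the intensity $u(t)$ of her own actions, which we call \emph{posts}. Each $j\in\mathcal V$ acts with intensity
\begin{equation}\label{eq:hawkes}
\lambda_j(t)=\eta_j\,\II(t\le T)+\sum_{i\in\mathcal V\cup\{0\}}a_{ij}\int_{[0,t)}\omega e^{-\omega(t-t')}\,dN_i(t'),
\end{equation}
where $\eta_j,a_{ij}\ge0$, $\omega>0$, and $T$ is the horizon. We assume that $(a_{ij})_{i,j\in\mathcal V}$ has spectral radius below one. The follower whose feed matters follows the broadcaster and a subset of $\mathcal V$. The actions of the users in that subset are called \emph{stories}.

By the cluster representation of Hawkes processes~\cite{oakes}, Eq.~\ref{eq:hawkes} has the following equivalent description. Exogenous actions arrive as Poisson processes on $[0,T]$. Independently, each action of $i$ receives a Poisson number of direct responses from each $j\in\mathcal V$, with mean $a_{ij}$, after independent exponential delays of rate $\omega$. An action and all its descendants form its \emph{cascade}.

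The \emph{echo} of a post is the set of stories in its cascade, and $b$ is the expected size of an echo. Exogenous cascades with at least one story start at some rate $\mu$, which we assume positive, and they contain $m\ge1$ stories on average. Their stories form the \emph{background}, whose expected size is $m\mu T$. A future story is \emph{scheduled} if it belongs to the background or to the echo of a post that has already been made.

\subsection{Problem Formulation}
The rank $r(t)$ is the number of stories since the latest post, with $r(0)=0$. A post \emph{clears} these stories, which form its \emph{batch}. The cost of a policy is
\begin{equation}\label{eq:cost}
J(u)=\EE\int_0^\infty\tfrac12\big(r^2(t)+u^2(t)\big)\,dt .
\end{equation}
The loss $\frac12(sr^2+qu^2)$ of~\cite{steering}, with constant $s,q>0$, reduces to this one by a change of units. In place of a terminal penalty, we keep charging the loss after the exogenous activity stops. In these units \redqueen is the policy $u=r$, and we denote its cost by $\JQ$.

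A policy is a predictable, locally integrable intensity. It may use private randomness and may know all the parameters. We distinguish three kinds:
\begin{itemize}
\item A \emph{local} policy observes its own posts and the past stories, with their authors.
\item A \emph{global} policy observes all past actions in the network.
\item An \emph{oracle} policy sees all exogenous cascades at time $0$, and it sees the whole cascade of each post as soon as the post is made.
\end{itemize}
In every case, the cascade of a post is independent of all that was drawn before the post. Local and global policies are \emph{online}. The infima of $J$ over the three classes are $\Jloc\ge\Jgl\ge\Jor$.

Let $M$ and $N$ be the total numbers of stories and posts. A story that arrives at rank zero \emph{opens} its batch. Every other story is \emph{absorbed}, and $S$ is the number of absorbed stories. A \emph{napping policy} sets $u=r$, except during some periods with $r=1$, called naps, in which it sets $u=0$. The next statement is obtained by completing the square, and it reflects the linear cost-to-go found in~\cite{steering} (proven in Appendix~\ref{app:basic}).

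\begin{proposition}\label{prop:basic}
Every oracle policy satisfies $\EE M=m\mu T+b\,\EE N$ and
\[
J(u)\le\EE M+\tfrac12\,\EE\int_0^\infty(u-r)^2\,dt,
\]
with equality if $J(u)<\infty$. For a napping policy, $\EE M\le m\mu T/(1-b)$ if $b<1$, and $\EE S\le m\mu T$ if $b\le1$ and $\EE M<\infty$.
\end{proposition}

In particular, $\JQ\le\Jor/(1-b)$ for all $b<1$, $m$ and $T$. Without an echo, then, neither a global view nor an oracle improves on \redqueen. We will often use that $\EE M\le J(u)$ and $\EE\int r\,dt\le\EE\int r^2dt\le2J(u)$.

\section{An Upper Bound: Posting with Naps}
This section introduces \redking and bounds the costs of \redqueen and \redking in terms of the cost of the oracle.

\subsection{The Algorithm}
\redking, named after the sleeping king in Carroll's \emph{Through the Looking-Glass}, is the local napping policy in Algorithm~\ref{alg:redking}. Its naps are long enough to catch a distant story, and rare enough to last at most one time unit per story on average. By Proposition~\ref{prop:basic}, its cost satisfies $\JK\le\frac32\EE M$.

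\begin{algorithm}[t]
\caption{\redking with parameter $W\ge1$.}\label{alg:redking}
\begin{algorithmic}[1]
\LOOP
\STATE Wait for a story.
\STATE With probability $1/W$, nap until another story arrives or $W$ time units have passed.
\STATE Use the intensity $u(t)=r(t)$ until a post is made.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with the Oracle}
\xhdr{What a cheap policy reveals} The link between different policies is the feed that one story would generate if every story were answered instantly.

\begin{definition}
In an \emph{echo tree}, each vertex $v$ has a position $x_v\in\mathbb R$ and carries an independent copy of the cascade of a post. The children of $v$ are the stories in that copy, and the position of a child is $x_v$ plus its delay from the post. The root has depth $0$.

For an integer $L\ge1$, an \emph{$L$-pair} consists of two vertices of the tree, neither an ancestor of the other, whose depths are below $L$ and whose positions differ by at most $L$. We write $\pi(L)$ for the expected maximum number of disjoint $L$-pairs in an echo tree.
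\end{definition}

A policy that pays $K$ per exogenous cascade must end most chains of echoes within $O(K)$ generations and $O(K)$ units of waiting. If $b$ is close to one, it can do so only by absorbing stories. The next lemma makes this precise (proven in Appendix~\ref{app:pairs}).

\begin{lemma}\label{lem:pairs}
Let $b\le1$, and let $u$ be an oracle policy with $J(u)\le K\mu T$, where $(1-b)K\le1/4$. Put $L=\lceil12K\rceil$. Then the run of $u$ can be coupled with independent echo trees, one for each exogenous cascade that contains a story, so that the following holds. The trees contain a family of disjoint $L$-pairs, of expected size at least $(1/4-\mu L^3)\mu T$, in which each pair consists of two stories from one batch of the run. In particular,
\begin{equation}\label{eq:dichotomy}
\pi(L)\ge1/8\qquad\text{or}\qquad\mu L^3\ge1/8 .
\end{equation}
\end{lemma}

\xhdr{From pairs to absorbed stories} Call a story \emph{$R$-crowded} if it is absorbed or if, when it arrives, a scheduled story is due within $R$ time units. Let $Q_R$ be the number of such stories. Each alternative in Eq.~\ref{eq:dichotomy} lets us bound the number of all stories by the number of crowded ones (proven in Appendix~\ref{app:crowded}).

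\begin{lemma}\label{lem:crowded}
Let $b<1$. Under \redqueen, and under \redking with any $W\ge1$:
\begin{itemize}
\item[(i)] if $\pi(L)\ge1/8$, then $\EE M\le16L\,\EE Q_{9L}+16L^2\,\EE S$;
\item[(ii)] for all $R>0$, $\EE M\le\EE Q_R+eT/R+o(T)$, where the last term depends only on the network, the policy and $T$.
\end{itemize}
\end{lemma}

The two algorithms differ in how often a crowded story leads to an absorbed one (proven in Appendix~\ref{app:absorbed}).

\begin{lemma}\label{lem:absorbed}
Let $b<1$. Under \redking, $\EE Q_W\le(W+1)\,\EE S$. Under \redqueen, for every integer $R\ge1$,
\[
\EE Q_R\le2\,\EE S+\sqrt{2eR\;\EE M\;\EE S}.
\]
\end{lemma}

Combining the three lemmas gives our upper bounds.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every network with $b<1$ and every $W\ge(1-b)^{-1/2}$,
\[
\limsup_{T\to\infty}\frac{\JQ}{\Jor}\le\frac{Cm}{(1-b)^{2/3}}
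\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\JK}{\Jor}\le CmW .
\]
\end{theorem}

\begin{proof}
Below, $O(\cdot)$ hides absolute constants. Define $K\ge2$ by $K\mu T=2\Jor$, and let $L=\lceil12K\rceil$. Both algorithms cost at most $\frac32\EE M$, and both have $\EE M\le m\mu T/(1-b)$ and $\EE S\le m\mu T$. If $(1-b)K>1/4$, both ratios are therefore at most $12m$. Otherwise Eq.~\ref{eq:dichotomy} holds. Note that its second alternative gives $T\le8L^3\mu T$.

Consider \redking. If $W<9L$, then $1/(1-b)\le W^2\le9LW$. If $W\ge9L$ and $\pi(L)\ge1/8$, then $Q_{9L}\le Q_W$, and Lemmas~\ref{lem:crowded}(i) and~\ref{lem:absorbed} give $\EE M\le16L(W+1+L)\EE S$. If $W\ge9L$ and $\mu L^3\ge1/8$, then Lemmas~\ref{lem:crowded}(ii) and~\ref{lem:absorbed} give $\EE M\le(W+1)\EE S+8eL^3\mu T/W+o(T)$. In all three cases $\EE M\le O(LWm\mu T)+o(T)$.

Now consider \redqueen. If $\pi(L)\ge1/8$, the same lemmas give
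\[
\EE M\le48L^2\,\EE S+16\sqrt{18eL^3\,\EE M\;\EE S},
\]
so $\EE M=O(L^3\EE S)$. If $\mu L^3\ge1/8$, they give, with $R=1$, that $\EE M\le O(\EE S+T)+o(T)$. In both cases $\EE M\le O(K^3m\mu T)+o(T)$. Since also $\EE M\le m\mu T/(1-b)$, we may replace $K^3$ by $\min\{K^3,(1-b)^{-1}\}\le K(1-b)^{-2/3}$.

It remains to divide by $\Jor=K\mu T/2\ge\mu T$.
\end{proof}

\section{A Lower Bound: Two Small Networks}
We now show that neither exponent in Theorem~\ref{thm:upper} can be lowered, and that a global view can be worth an unbounded factor. The two networks share a component that scatters echoes over a very long time. Throughout the section, $0<b\le1$, $k\ge2$ is a real parameter, $\omega=1/k$, and $1/(1-b)=\infty$ if $b=1$.

\subsection{Scattering the Echo}
Each network has two users $Z$ and $X$ and a small subnetwork, which we call the \emph{gadget}. User $Z$ is the only one with exogenous activity. She acts at rate $\mu$, appears in the feed, and neither excites nor responds to anyone. Hence $m=1$. User $X$ does not appear in the feed. For a small $\delta>0$, we set
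\[
a_{0X}=\beta\delta^{-2},\qquad a_{XX}=1-\delta,\qquad\sum_{j\in\text{gadget}}a_{Xj}=\delta^3 .
\]
All weights that we do not mention are zero. A direct response of a gadget user to $X$ is a \emph{seed}, and the stories in the cascade of a seed form a \emph{thread}. In both gadgets, the law of a thread does not depend on $\delta$, and its size has a finite second moment. A post produces $\beta$ seeds on average. We take $\beta$ to be $b$ divided by the mean size of a thread, so that an echo has mean size $b$.

When $\delta$ and $\mu$ are small, different threads are far apart, and a cheap policy has to absorb stories within threads. Let $P$ be the number of unordered pairs of stories that share both a thread and a batch. Then the following holds (proven in Appendix~\ref{app:scatter}).

\begin{lemma}\label{lem:scatter}
Fix $b$, $k$ and the gadget, and let $\delta$ and $\mu$ be small enough. Then, for every $T$, each oracle policy with $J(u)\le\frac14\min\{k^3,(1-b)^{-1}\}\,\mu T$ has $\EE P\ge\mu T/8$.
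\end{lemma}

Conversely, the feed stays small if a fixed fraction of each echo is sure to share a batch (proven in Appendix~\ref{app:flag}).

\begin{lemma}\label{lem:flag}
Suppose that a rule, which looks only at the cascade of a post, flags at least $\rho b$ stories of its echo on average, where $\rho>0$. If a napping policy never leaves a flagged story alone in its batch, then $\EE M\le(1+2/\rho)\mu T$.
\end{lemma}

\subsection{Unannounced Replies}
The first gadget has a user $V$, who appears in the feed, and a user $Y$, who does not. We set
\[
a_{XV}=\delta^3,\qquad a_{VY}=k,\qquad a_{YV}=k^{-2}.
\]
A story is a \emph{reply} to a story $v$ if it responds to a response of $Y$ to $v$. About one story in $k$ gets a reply, after a delay of order $k$. The oracle waits only when a story is coming, and pays about $k$ for each story it absorbs. An online policy has to wait blindly and pays about $k^2$. \redqueen catches a reply only if it is unusually quick, and pays about $k^3$. The next theorem turns these estimates into bounds (proven in Appendix~\ref{app:replies}).

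\begin{theorem}\label{thm:replies}
In this network, for small enough $\delta$ and $\mu$ and for every $T$,
\[
\frac{\Jor}{\mu T}\le17k,\qquad
\frac{\Jgl}{\mu T}\ge\frac1{96}\min\Big\{k^2,\frac1{1-b}\Big\},\qquad
\frac{\JQ}{\mu T}\ge\frac1{104}\min\Big\{k^3,\frac1{1-b}\Big\}.
\]
\end{theorem}

\subsection{A Hidden Influencer}
The second gadget has a user $V$, who appears in the feed, and two users $Y_0$ and $Y_1$, who do not. We set
\[
a_{XY_0}=(1-k^{-2})\delta^3,\qquad a_{XY_1}=k^{-2}\delta^3,\qquad a_{Y_0V}=k^{-2},\qquad a_{Y_1V}=k^{-1}.
\]
Thus $Y_1$ acts rarely but has more influence than $Y_0$. A global policy can reserve its naps for the moments after $Y_1$ acts. A local policy sees only that $V$ wrote a story, and this makes it much more expensive (proven in Appendix~\ref{app:hidden}).

\begin{theorem}\label{thm:hidden}
In this network, for small enough $\delta$ and $\mu$ and for every $T$,
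\[
\frac{\Jgl}{\mu T}\le24k^2,\qquad\frac{\Jloc}{\mu T}\ge\frac1{40}\min\Big\{k^3,\frac1{1-b}\Big\}.
\]
\end{theorem}

\xhdr{Worst-case ratios} For $0\le\varepsilon\le1$ and $\bar m\ge1$, let $\Gamma(\cdot)$ be the supremum of the $\limsup_{T\to\infty}$ of a cost ratio, over all networks with $b\le1-\varepsilon$ and $m\le\bar m$ for which the denominator is finite.

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that, for all $0<\varepsilon\le1$ and $\bar m\ge1$,
\begin{align*}
c\,\varepsilon^{-2/3}&\le\Gamma(\JQ/\Jor)\le C\bar m\,\varepsilon^{-2/3},\\
c\,\varepsilon^{-1/2}&\le\Gamma(\Jgl/\Jor)\le\Gamma(\Jloc/\Jor)\le C\bar m\,\varepsilon^{-1/2},\\
c\,\varepsilon^{-1/3}&\le\Gamma(\Jloc/\Jgl)\le C\bar m\,\varepsilon^{-1/2}.
\end{align*}
Whatever $\bar m$ is, these quantities are at most $1/\varepsilon$ for $\varepsilon>0$, and they are infinite for $\varepsilon=0$.
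\end{corollary}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:basic} and from Theorem~\ref{thm:upper} with $W=\varepsilon^{-1/2}$. All ratios are at least one, so for the lower bounds we may assume $\varepsilon\le1/8$. Let $b=1-\varepsilon$. Use Theorem~\ref{thm:replies} with $k=\varepsilon^{-1/3}$ for the first line and with $k=\varepsilon^{-1/2}$ for the second. Use Theorem~\ref{thm:hidden} with $k=\varepsilon^{-1/3}$ for the third. For $\varepsilon=0$, let $k\to\infty$.
\end{proof}

\section{Conclusions}
For one follower with constant significance, \redqueen matches the oracle as long as the feed ignores the broadcaster. Once the feed reacts, and under constant exogenous rates with bounded $m$, its worst-case ratio grows as $(1-b)^{-2/3}$. Occasional naps lower the exponent to $1/2$, and no online policy can lower it further, even with the global view proposed in~\cite{steering}.

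Several questions remain open. We have not determined the exact value of the global view over the local one, whose exponent lies between $1/3$ and $1/2$. We do not know whether the best online ratio stays $O((1-b)^{-1/2})$ when $m$ is unbounded or the exogenous rates vary in time, and we have not treated several followers. Finally, our hard networks are worst-case constructions with very slow cascades. Measuring $b$ on a real platform would show how much the echo matters in practice.

\appendix

\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}
Whether the $n$-th post is made is independent of its echo, so Wald's identity gives $\EE M=m\mu T+b\,\EE N$, with $0\cdot\infty=0$. A post at time $t$ clears $r(t-)$ stories, so the expected number of cleared stories is $\EE\int ur\,dt$. The bound on $J(u)$ now follows from $\frac12(r^2+u^2)=ur+\frac12(u-r)^2$. If $J(u)<\infty$, then almost surely every story is cleared, and the bound is an equality.

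A napping policy never posts at rank zero. Hence its first $N\wedge n$ posts clear at least $N\wedge n$ stories, all of which belong to the background or to the echoes of these posts. This gives $\EE[N\wedge n]\le m\mu T+b\,\EE[N\wedge n]$. For $b<1$ we obtain $\EE N\le m\mu T/(1-b)$, and then the same bound for $\EE M$. Finally, each post has its own opening story, so $S\le M-N$ and $\EE S\le m\mu T-(1-b)\EE N$. \qed

\section{Proof of Lemma~\ref{lem:pairs}}\label{app:pairs}
\xhdr{The coupling} For a story $v$, let $t_v$ and $c_v$ be the times at which it arrives and is cleared. We mark some of the stories and give each marked story a depth $d_v$, a position $x_v\le t_v$ and a height
\[
h_v=d_v+1+c_v-x_v .
\]
The first story of each exogenous cascade is marked. It is a root, with $d_v=0$ and $x_v=t_v$. When a post clears at least one marked story, we choose one of least height among them and call it the \emph{heir}. We attach the cascade of the post to the heir $v$. Each story $y$ in its echo is marked and becomes a child of $v$, with $d_y=d_v+1$ and $x_y=x_v+t_y-c_v$. Below every marked story that is not an heir we grow a fresh echo tree, which plays no role in the run.

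Since $J(u)<\infty$, there are finitely many stories and all of them are cleared. The heir is determined before its cascade is drawn, so each vertex receives a cascade that is independent of all earlier draws. Thus, given the roots, we have built independent echo trees.

\xhdr{Counting pairs} To each marked story $v$ we associate the interval $[d_v+t_v-x_v,\,h_v)$, whose length is $1+c_v-t_v$. The interval of a root starts at $0$, and the interval of a child starts where that of its parent ends. Let $A(h)$ be the number of intervals that contain $h\ge0$. It equals the number of roots, plus the number of children of heirs of height at most $h$, minus the number of marked stories of height at most $h$. Let $H(h)$ and $D(h)$ be the expected numbers of heirs and of other marked stories of height at most $h$. By Wald's identity,
\[
\EE A(h)=\mu T-(1-b)H(h)-D(h).
\]
This is nonincreasing in $h$. Moreover,
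\[
\int_0^\infty\EE A(h)\,dh\le\EE M+\EE\int_0^\infty r\,dt\le3K\mu T .
\]
Hence $\EE A(L)\le3K\mu T/L\le\mu T/4$. Also $(1-b)H(L)\le(1-b)\EE M\le\mu T/4$. It follows that $D(L)\ge\mu T/2$.

Consider a batch with $n\ge1$ marked stories of height at most $L$. Its heir is one of them, so exactly $n-1$ of them are not heirs. They can be arranged into $\lfloor n/2\rfloor\ge(n-1)/2$ disjoint pairs. Their depths are below $L$, and their positions lie in $[t-L,t]$, where $t$ is the time of the post. None is an ancestor of another, because the descendants of a story arrive after it is cleared. In expectation we obtain at least $\mu T/4$ disjoint pairs.

It remains to discard the pairs whose members lie in different trees. The roots form a Poisson process of total mass $\mu T$ and intensity at most $\mu$. Since $b\le1$, a tree has on average at most $L$ vertices of depth below $L$. The density of ordered pairs of distinct points of a Poisson process is the product of its intensities. So the expected number of discarded pairs is at most $\frac12\cdot\mu T\cdot L^2\cdot2L\mu=\mu L^3\cdot\mu T$.

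The expected size of the remaining family is at most $\pi(L)\mu T$, which gives Eq.~\ref{eq:dichotomy}. \qed

\section{Proof of Lemma~\ref{lem:crowded}}\label{app:crowded}
We realize the run on a forest drawn in advance. Grow an independent echo tree from every background story. Give each vertex $v$ an independent exponential clock $\tau_v$ of mean one and an independent coin $\chi_v\in\{0,1\}$. The coin has mean $1/W$ for \redking and is zero for \redqueen.

If $v$ opens a batch and $\chi_v=1$, the broadcaster naps and the clock of $v$ starts when the nap ends. Otherwise the clock starts when $v$ arrives. The first clock to ring in a batch triggers the post, and the post uses the cascade carried by the story that opened the batch. This produces the correct law.

Say that a vertex \emph{appears} if it becomes a story. The roots appear, the children of an opening story appear, and the descendants of an absorbed story do not. A story $v$ is cleared at most $\sigma_v=\tau_v+W\chi_v$ time units after it arrives, and $\EE\sigma_v\le2$. No cascade, clock or coin carried by $v$ or by a descendant of $v$ is read before $v$ arrives. These variables are therefore independent of whether $v$ appears, of its arrival time, and of whether it is absorbed or crowded.

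\xhdr{Part (i)} For each vertex $z$, regard its subtree as an echo tree with root $z$. Choose a maximum family of disjoint $L$-pairs in it, by a rule that ignores the clocks and coins. Delete a pair if, for one of its members $v$, the sum of the $\sigma$'s on the path from $z$ to the parent of $v$ exceeds $8L$. By Markov's inequality, each pair is deleted with probability at most $2\cdot2L/(8L)=1/2$. So the remaining family $\mathcal F_z$ has expected size at least $1/16$, and by independence
\begin{equation}\label{eq:charge}
\EE\sum_{z\text{ appears}}|\mathcal F_z|\ge\frac{\EE M}{16}.
\end{equation}
We charge each pair $\{v,v'\}$ in this sum to one of its members. A vertex lies in at most $L$ families, and in at most one pair of each, so it is charged at most $L$ times.

Suppose first that both members appear, with arrival times $t_v<t_{v'}$. The quantity $(t_v-t_z)-(x_v-x_z)$ is the total waiting time on the path from $z$ to the parent of $v$, so it lies in $[0,8L]$. The same holds for $v'$, and hence $t_{v'}-t_v\le9L$. We claim that $v$ is $9L$-crowded. We may assume that $v$ opens its batch. Let $y$ be the first vertex on the path from $z$ to $v'$ that arrives after $t_v$. Its parent is not $v$, because $v$ is not an ancestor of $v'$. So the parent arrived before $t_v$, and it was cleared before $t_v$ because $v$ arrives at rank zero. Thus $y$ is scheduled at time $t_v$ and is due within $9L$ time units, which proves the claim. We charge $v$. The expected total of these charges is at most $L\,\EE Q_{9L}$.

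Suppose now that a member $v$ does not appear. Then the last vertex that appears on the path from $z$ to $v$ is absorbed, and $v$ is fewer than $L$ levels below it. By independence, the expected number of vertices that are fewer than $L$ levels below an absorbed story is at most $L\,\EE S$. We charge $v$. The expected total of these charges is at most $L^2\,\EE S$. Comparing with Eq.~\ref{eq:charge} proves (i).

\xhdr{Part (ii)} The number of direct responses to a post whose cascade contains a story is Poisson with mean at most $b$. So an echo is empty with probability at least $1/e$. If a story is not $R$-crowded and the echo it carries is empty, then no story arrives in the next $R$ time units. At most $T/R+1$ such stories fit in $[0,T]$. Hence the expected number of stories in $[0,T]$ that are not $R$-crowded is at most $e(T/R+1)$.

It remains to count the stories after time $T$. Consider the trees grown from the stories of one exogenous cascade that reaches the feed. For a vertex $v$ in them, let $\Delta_v$ be its position, measured from the start of the cascade, plus the sum of the $\sigma$'s of its ancestors. If $v$ appears, it does so at most $\Delta_v$ time units after that start. These trees have $m/(1-b)<\infty$ vertices on average, and their law does not depend on $T$. So $\EE\,\#\{v:\Delta_v>t\}\to0$ as $t\to\infty$, and the expected number of stories after $T$ is at most
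\[
\mu\int_0^T\EE\,\#\{v:\Delta_v>t\}\,dt=o(T).
\]
This proves (ii). \qed

\section{Proof of Lemma~\ref{lem:absorbed}}\label{app:absorbed}
We keep the clocks and coins of Appendix~\ref{app:crowded}. Under \redking, whether an opening story is $W$-crowded is independent of its coin. If it is $W$-crowded and the coin calls for a nap, then the next story is absorbed. Therefore $\EE S\ge\EE[Q_W-S]/W$.

Under \redqueen, we divide the time after each post into consecutive \emph{trials} of length one. We stop after $R$ trials, or earlier if a story arrives, in which case the current trial succeeds. The rank is zero during a trial, so no post is made. There are at most $RN\le RM$ trials. Let $p_i$ be the probability that trial $i$ succeeds, given all the actions up to its start.

Given these actions, the future exogenous actions and the future direct responses to past actions form a Poisson process, and each of them starts an independent cascade. So the number of these cascades that put a story in the next time unit is Poisson, and its mean $\Lambda$ satisfies $p_i=1-e^{-\Lambda}$. This number is at least two with probability
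\[
1-e^{-\Lambda}(1+\Lambda)=\int_0^{p_i}-\ln(1-x)\,dx\ge\frac{p_i^2}{2}.
\]
In that event, the first story to arrive opens a batch, and another scheduled story is due within one time unit. With probability $1/e$ the clock of the first story exceeds one, and then the next story is absorbed. Different trials give different batches, so $\EE S\ge\frac1{2e}\EE\sum_ip_i^2$.

Now take an $R$-crowded opening story. The next story arrives within $R$ time units, so it is either absorbed or ends a successful trial. Hence, by the Cauchy--Schwarz inequality,
\[
\EE[Q_R-S]\le\EE S+\EE\sum_ip_i\le\EE S+\sqrt{R\,\EE M\cdot2e\,\EE S},
\]
which is the second claim. \qed

\section{Proof of Lemma~\ref{lem:scatter}}\label{app:scatter}
Apply Lemma~\ref{lem:pairs} with $K=\frac14\min\{k^3,(1-b)^{-1}\}$. The resulting $L$ does not depend on $\delta$, $\mu$ or $T$. In the coupling of Appendix~\ref{app:pairs}, two stories that share a thread in a tree also share it in the run. We will show that an echo tree has on average $O(\delta)$ $L$-pairs whose members do not share a thread, where constants may depend on $b$, $k$ and the gadget. Then $\EE P\ge(1/4-\mu L^3-O(\delta))\mu T$, and the lemma follows.

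By Eq.~\ref{eq:hawkes}, the actions of $X$ in the cascade of a post at time $0$ have mean density $\beta\delta^{-2}\omega e^{-\omega\delta t}$. So the seeds have mean density at most $\beta\omega\delta$, and the stories of the echo have mean density at most $b\omega\delta$.

Each direct response of $X$ to the post starts a Galton--Watson tree of actions of $X$, with Poisson offspring of mean $1-\delta$. The size of this tree has mean $1/\delta$ and variance $(1-\delta)/\delta^3$, so its second moment is $\delta^{-3}$. Hence the expected number of ordered pairs of distinct seeds that come from the same direct response is $\beta\delta^{-2}\cdot\delta^{6}\cdot\delta^{-3}=\beta\delta$. The direct responses form a Poisson process, so the density of pairs of seeds that come from different ones is the product of the mean densities. Threads are independent given the seeds. We draw two conclusions. First, the size of an echo has second moment $O(1)$. Second, an echo contains on average $O(\delta)$ pairs of stories that lie in different threads and are at most $L$ apart. This settles the $L$-pairs of siblings.

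For any other $L$-pair there are distinct siblings $y$ and $y'$ such that one member is strictly below $y$ and the other lies in the subtree of $y'$. By the second moment bound, there are on average $O(1)$ ordered pairs of siblings of depth below $L$. Given their positions, their subtrees are independent. Up to depth $L-1$, the subtree of $y'$ has on average at most $L$ vertices, and the positions of the strict descendants of $y$ have mean density at most $Lb\omega\delta$. So each ordered pair of siblings accounts for at most $L\cdot2L\cdot Lb\omega\delta=O(\delta)$ $L$-pairs on average. \qed

\section{Proof of Lemma~\ref{lem:flag}}\label{app:flag}
Give weight $1/2$ to each flagged story and weight $1$ to every other story. Every batch then weighs at least one. The first $N\wedge n$ batches consist of background stories and of stories from the first $N\wedge n$ echoes. By Wald's identity,
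\[
\EE[N\wedge n]\le\mu T+(b-\rho b/2)\,\EE[N\wedge n].
\]
Since $b\le1$, letting $n\to\infty$ gives $b\,\EE N\le2\mu T/\rho$. Now use $\EE M=\mu T+b\,\EE N$. \qed

\section{Proof of Theorem~\ref{thm:replies}}\label{app:replies}
The number of responses of $Y$ to a story of $V$ is Poisson with mean $k$. So the number of replies to the story has mean $p=1/k\le1/2$ and second factorial moment $(k^2+k)k^{-4}\le2p^2$. A thread is a Galton--Watson tree under the reply relation.

Call a pair in a thread \emph{indirect} if it is not formed by a story and one of its replies. The expected number of indirect pairs whose last common ancestor in the thread is a given story is at most
\[
\frac{p^2}{1-p}+\frac12\cdot\frac{2p^2}{(1-p)^2}\le\frac6{k^2}.
\]
Here and below, we multiply a bound per story by $\EE M$ to get a bound for the whole run. This is justified by the branching property within a cascade and by Wald's identity across posts.

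\xhdr{The oracle} Whenever a story opens a batch and a scheduled story is due within $k$ time units, let the oracle nap until the next story arrives. At all other times, let $u=r$. Flag the stories that get a reply within $k$ time units. No flagged story is alone in its batch.

Put $\alpha=1-e^{-1/2}$. For a story of $V$, count the responses of $Y$ that come within $k/2$ time units and are themselves answered within $k/2$ time units. This count is Poisson with mean $k\alpha(1-e^{-\alpha/k^2})\ge0.147/k$, so it is positive with probability at least $1/(8k)$. Lemma~\ref{lem:flag} with $\rho=1/(8k)$ gives $\EE M\le(1+16k)\mu T$. Each nap lasts at most $k$ and ends with an absorbed story. By Proposition~\ref{prop:basic},
\[
\Jor\le\EE M+\tfrac k2\,\EE S\le(1+16k+k/2)\mu T\le17k\mu T .
\]

\xhdr{Global policies} Let $u$ be a global policy of finite cost. Add to its filtration the record of which past action responded to which. In this filtration, if a story $v$ has received $n$ responses from $Y$ so far, then replies to $v$ arrive with intensity at most $nk^{-2}\omega=nk^{-3}$. So the expected number of replies that arrive while their parent is uncleared and has $n\le2k$ is at most
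\[
2k^{-2}\,\EE\int_0^\infty r\,dt\le4k^{-2}J(u).
\]
Let $n_v$ be the final number of responses of $Y$ to $v$. If $n_v>2k$, then $n_v\le2(n_v-k)^2/k$, and hence $\EE[n_v\II(n_v>2k)]\le2$. So the replies to stories with $n_v>2k$ number at most $2k^{-2}\EE M$ on average. Adding the indirect pairs, we get $\EE P\le(4+2+6)k^{-2}J(u)$. By Lemma~\ref{lem:scatter}, either $J(u)\ge k^2\mu T/96$ or $J(u)>\frac14\min\{k^3,(1-b)^{-1}\}\mu T$. Both imply the claim.

\xhdr{\redqueen} Give the stories independent clocks as in Appendix~\ref{app:crowded}. Two stories that arrive $d$ time units apart share a batch only if the clock of the earlier one exceeds $d$, which has probability $e^{-d}$.

Condition on who responds to whom in a thread. The delay of a reply is the sum of two independent exponentials of rate $\omega$, so $\EE e^{-d}=(\omega/(1+\omega))^2\le k^{-2}$. For an indirect pair, the difference of the arrival times is a signed sum of such exponentials. Its density is at most $\omega$, so $\EE e^{-d}\le2/k$. Therefore
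\[
\EE P\le\Big(\frac1k\cdot\frac1{k^2}+\frac6{k^2}\cdot\frac2k\Big)\EE M\le\frac{13}{k^3}\,\JQ,
\]
and Lemma~\ref{lem:scatter} gives the claim as before. \qed

\section{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}
Each seed is an action of $Y_1$ with probability $k^{-2}$, independently of the other seeds and of its own time. Its thread has a Poisson number of stories with mean $\theta$, where $\theta=k^{-1}$ for $Y_1$ and $\theta=k^{-2}$ for $Y_0$. Thus
\[
k^{-2}\le\EE\theta\le\tfrac32k^{-2},\qquad\EE\theta^2\le2k^{-4},\qquad\EE\theta^3\le2k^{-5}.
\]

\xhdr{A global policy} Nap whenever $r=1$ and $Y_1$ has acted in the last $k$ time units. At all other times, let $u=r$. If a seed of $Y_1$ receives at least two responses within $k$ time units, flag the first of them. No flagged story is alone in its batch.

With $x=(1-e^{-1})/k$, a seed of $Y_1$ yields a flag with probability at least $x^2e^{-x}/2\ge0.14k^{-2}$. Since $0.14k^{-4}/\EE\theta\ge1/(11k^2)$, Lemma~\ref{lem:flag} gives $\EE M\le(1+22k^2)\mu T$. During a nap, stories arrive with intensity at least $k^{-1}\omega/e=1/(ek^2)$, and each of them is absorbed. So the expected total length of the naps is at most $ek^2\,\EE S\le ek^2\mu T$. By Proposition~\ref{prop:basic},
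\[
\Jgl\le(1+22k^2+ek^2/2)\mu T\le24k^2\mu T .
\]

\xhdr{Local policies} Let $u$ be a local policy of finite cost. A thread of size $n\ge3$ contains at most $n(n-1)(n-2)/2$ pairs. The expected number of seeds is at most $\EE M/\EE\theta$. So these threads contribute at most $\frac12\EE\theta^3\cdot\EE M/\EE\theta\le k^{-3}\EE M$ to $\EE P$.

For the other threads, add to the filtration of $u$ the times of the past seeds and the seed of each past story, but not the authors of the seeds. The posts depend only on observed events and on independent randomness, and distinct threads evolve independently. So the posterior law of $\theta$ for a seed depends only on the history of its own thread. For a seed of age $t$ with exactly one story, the posterior is proportional to the prior times $\theta e^{-\gamma\theta}$, where $\gamma=1-e^{-\omega t}$. The second story therefore arrives with intensity
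\[
\omega e^{-\omega t}\,\frac{\EE[\theta^2e^{-\gamma\theta}]}{\EE[\theta e^{-\gamma\theta}]}\le\omega\,\frac{\EE\theta^2}{\EE\theta}\le\frac2{k^3}.
\]
The first inequality holds because reweighting a law by a decreasing function cannot increase its mean. The two stories share a batch only if the first is still uncleared when the second arrives. So these pairs contribute at most $2k^{-3}\,\EE\int r\,dt\le4k^{-3}J(u)$. In total $\EE P\le5k^{-3}J(u)$, and Lemma~\ref{lem:scatter} gives the claim. \qed

\end{document}
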